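# Empirical Bayes Estimation from One Side of the Present Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel sequence estimator of Gupta and Li uses only the past observations in a window on one side of the present observation. We ask how well any rule can do with this information, in a continuous exponential family with a prior on a compact interval $[\theta_1,\theta_2]$ interior to the natural parameter space. For three classes of regular carriers, under stated conditions on the side and width of the window, we find the asymptotic minimax regret with its constant. For the windows of Gupta and Li it is $(\ln n)^7/\{1344|\theta_2|n(\ln\ln n)^3\}$ in the gamma family with shape at least one, and $(\ln n)^6/\{192n(\ln\ln n)^3\}$ in the truncated exponential family. For normal means and rules that see all larger observations it is $(\ln n)^5/\{30n(\ln\ln n)^3\}$. For an arbitrary positive carrier, rules that see only the larger observations, or only the smaller ones, have maximum regret at least of order $(\ln n)^4/n$. Rules that see the larger observations attain this order in the same gamma family.

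*AMS Subject classification:* Primary 62C12, 62C20; secondary 42C05.

*Key words and phrases:* Empirical Bayes; exponential family; kernel sequence; one-sided rule; minimax regret; orthogonal polynomials.

## 1 Introduction

Let $X$ have density
$$f(x|\theta)=c(\theta)e^{\theta x}h(x),\qquad -\infty\le a<x<b\le\infty, \tag{1}$$
where the known carrier $h$ is positive and measurable on $(a,b)$ and zero elsewhere. Fix $\theta_1<\theta_2$ in the interior of the natural parameter space, and let $\mathcal G$ be the class of all priors on $[\theta_1,\theta_2]$. For $G\in\mathcal G$ put $\alpha_G(x)=\int c(\theta)e^{\theta x}dG(\theta)$. The marginal density is $f_G=\alpha_Gh$, and the Bayes estimator under squared error is $\phi_G=\alpha_G'/\alpha_G$. An empirical Bayes estimator $\phi_n$ is built from independent past observations $X_1,\dots,X_n$ with density $f_G$. Its regret is
$$R(\phi_n,G)-R(\phi_G,G)=\int E[\phi_n(x)-\phi_G(x)]^2f_G(x)\,dx. \tag{2}$$

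Singh (1979) obtained polynomial rates for (2) with kernel estimators. Gupta and Li (2001) let the order of the kernel grow with $n$. They gave the rate $n^{-1}(\ln n)^7(\ln\ln n)^2$ on unbounded sample spaces and $n^{-1}(\ln n)^6(\ln\ln n)^3$ on bounded ones, together with a lower bound of order $1/n$; see also Li, Gupta and Liese (2005). For the normal family the minimax order is now known to be $n^{-1}(\ln n/\ln\ln n)^2$. The lower bound is due to Polyanskiy and Wu (2021) and the upper bound to Chen and Wu (2026).

The kernels of Gupta and Li are supported on $[0,1]$, so their estimate at $x$ uses data on only one side of $x$. Are the exponents 7 and 6 losses in the analysis, or are they forced on every rule that has this information? The restriction also arises on its own. When a ranked list is released from the top, only the larger observations are available as each item appears. In a life test, only the earlier failures are available when a unit fails.

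To state the question, fix a width $u\in(0,\infty]$ and a measurable side $\sigma(x)\in\{1,-1\}$. Both are nonrandom and may depend on $n$. Put $T_j=\sigma(x)(X_j-x)$. We call $\phi_n$ a *one-sided rule* if $\phi_n(x)$ is a measurable function of $x$ and
$$(T_j\vee0)\wedge u,\qquad j=1,\dots,n. \tag{3}$$
Such a rule knows the observations in the window and how many fell on each side of it. We study
$$r_n(\sigma,u)=\inf_{\phi_n\text{ one-sided}}\ \sup_{G\in\mathcal G}\,[R(\phi_n,G)-R(\phi_G,G)], \tag{4}$$
which is nonincreasing in $u$. The lower bounds quoted above make no use of (3), and we know of no earlier study of (4).

Our first result is that $r_n(1,\infty)$ and $r_n(-1,\infty)$ are at least of order $(\ln n)^4/n$ in every family (1), and that this order is attained in some families. Our second is an asymptotic formula for $r_n(\sigma,u)$, with its constant, in the three regular cases $(*)$ of Section 3. These cases include all four examples of Gupta and Li with their windows. The exponent 7 is exact for their two examples on the half line, and 6 is exact for their example on $(0,1)$. For the normal family the exact exponent is $13/2$.

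Section 2 develops the lower bounds. Section 3 constructs the estimators and evaluates (4). Examples are in Section 4, proofs in Section 5, and a discussion in Section 6. We refer to Robbins (1956) for the empirical Bayes approach and to Szegő (1975) for standard facts on orthogonal polynomials.

Throughout, $n$ is large, $L=\ln n$, $\Delta=\theta_2-\theta_1$, $\theta_0=|\theta_1|\vee|\theta_2|$ and $\bar f(x)=(e^{\theta_1x}\vee e^{\theta_2x})h(x)$. The letters $c,C$ denote positive constants free of $n$, $x$ and $G$. Note that $f_G\le C\bar f$.

## 2 Lower Bound for One-Sided Rules

For a given $x$ we write $t=\sigma(x)(y-x)$ and $W(x)=\{y:0\le t\le u\}$.

### 2.1 Reduction to a Local Problem

Since the supremum in (4) stands outside the integral, we need one random prior that is difficult at all $x$ simultaneously. Let
$$N=\lceil L\rceil,\qquad \delta=\Delta/N,\qquad \Theta=\{\theta_1+i\delta:0\le i\le N\},\qquad A(y)=\sum_{\vartheta\in\Theta}e^{\vartheta y}.$$
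Let $\xi_\vartheta$, $\vartheta\in\Theta$, be independent with density $2L\sin^2(\pi L(\xi-1))$ on $[1,1+1/L]$. Let $G_\xi$ put mass proportional to $\xi_\vartheta/c(\vartheta)$ at $\vartheta$. Define
$$\rho_n(x)=\inf_\phi E\big[f_{G_\xi}(x)(\phi-\phi_{G_\xi}(x))^2\big],$$
where $\phi$ ranges over functions of (3), and $E$ averages over $\xi$ and the data. A supremum dominates an average, so
$$r_n(\sigma,u)\ge\int\rho_n(x)\,dx. \tag{5}$$
We bound $\rho_n(x)$ by the van Trees inequality (see Gill and Levit (1995)), applied in a direction that depends on $x$.

**Lemma 2.1.** *Let $B(y)=\sum_{\vartheta\in\Theta}w_\vartheta e^{\vartheta y}$, $w\ne0$, satisfy*
$$\int_{t<0}Bh\,dy=\int_{t>u}Bh\,dy=0. \tag{6}$$
*Then, with $|w|$ the Euclidean norm,*
$$\rho_n(x)\ge(1+1/L)^{-3}\,\frac{h(x)}{A(x)}\cdot\frac{\min_{\theta_1\le\theta\le\theta_2}[B'(x)-\theta B(x)]^2}{n\int_{W(x)}B^2h/A\,dy+CL^3|w|^2}. \tag{7}$$

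### 2.2 An Extremal Problem for Polynomials

Put $z=(1-e^{-\delta t})/\delta$ and $U=(1-e^{-\delta u})/\delta$, so that the window becomes $0\le z\le U$. For a polynomial $q=\sum q_iz^i$ let $\|q\|=\sum|q_i|\delta^{-i}$. Also put
$$d=\lceil L/\ln^2L\rceil,\qquad \tau(x)=\inf_{\theta_1\le\theta\le\theta_2}E_\theta\big[\,|X-x|\ \big|\ \sigma(x)(X-x)<0\,\big].$$
The next lemma removes the constraints (6), which come from the two counts outside the window.

**Lemma 2.2.** *Fix $C_0$, and suppose that $u\ge L^{-C_0}$, $|x|\le C_0L$ and $\tau(x)\ge L^{-1}\ln^5L$. Let $q$ have degree $k\ge1$ and only real positive zeros, all in $(0,U]$ if $u<\infty$. Suppose that $\vartheta$ and $\vartheta-\sigma(x)(k+d+1)\delta$ belong to $\Theta$, and put $\omega(y)=e^{2\vartheta y}h(y)/A(y)$. Then*
$$\rho_n(x)\ge\frac{(1-o(1))\,q'(0)^2\,\omega(x)}{n\int_{W(x)}q(z)^2\omega(y)\,dy+n^{o(1)}C^k\|q\|^2}. \tag{8}$$
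*Here $C$ and the $o(1)$ terms depend only on $C_0$, $h$, $\theta_1$ and $\theta_2$.*

To bound $\|q\|$ we use the following inequality, valid for $\deg q\le k$, $k\ge1$ and $v>0$:
$$\sum_i|q_i|v^i\le C^k\Big(v^{-1}\int_0^vq^2\Big)^{1/2}. \tag{9}$$
It follows by expansion in the orthonormal Legendre polynomials of $[0,1]$, the $j$th of which has absolute coefficient sum at most $\sqrt{2j+1}\,6^j$.

The following inequality shows that derivatives are large at the edge of any measure, however irregular.

**Lemma 2.3.** *Let $\nu$ be a measure on $[s,\infty)$ with infinite support and finite moments. Let $P_j$ be its orthonormal polynomials, with leading coefficients $\gamma_j>0$, and let $S_j=\sum_{i\le j}P_i(s)^2$. For integers $J\ge0$ and $m\ge1$,*
$$\sum_{j\le J+2m}P_j'(s)^2\ge m^4(\gamma_{J+2m}/\gamma_J)^{1/m}S_J. \tag{10}$$
*Moreover, for $k\ge1$ the polynomial $\sum_{j\le k}P_j'(s)P_j$ has $k$ simple zeros in the interior of the convex hull of the support.*

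### 2.3 A Lower Bound for Every Family

Suppose that $u=\infty$ and that $\sigma(x)=1$ for $x\ge x_0$, where $x_0\in(a,b)$ is fixed. Take $\vartheta=\theta_2$. For $y\ge x_0$,
$$cL^{-1}e^{\theta_2y}h(y)\le\omega(y)\le e^{\theta_2y}h(y).$$
Since $\theta_2$ is an interior point, we can fix $C_0$ with $\int_{C_0L}^\infty\omega\le1/n$. Put $x_1=b\wedge C_0L$ and $s(y)=1-e^{-\delta(y-x_0)}$.

For $x_0\le x\le x_1$, let $\nu_x$ be the image of $\omega(y)I_{[y\ge x]}dy$ under $s$, plus $n^{-1/2}$ times Lebesgue measure on $[1,2]$. Its support lies in $[s(x),2]$. Denote its orthonormal polynomials by $P_{j,x}$.

**Lemma 2.4.** *Let $0<\epsilon\le1/50$. For large $n$ there is an integer $k$, $1\le k\le3\epsilon L$, such that $D(x)=\sum_{j\le k}P_{j,x}'(s(x))^2$ satisfies*
$$\int_{x_0}^{x_1}D(x)\omega(x)\,dx\ge\tfrac12(\epsilon L/2)^6.$$

Fix $x\in[x_0,x_1)$. We have $s(y)=s(x)+\beta\delta z$, where $\beta=e^{-\delta(x-x_0)}\in[c,1]$. Let
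$$\tilde q=\sum_{j\le k}P_{j,x}'(s(x))P_{j,x},\qquad q(z)=\tilde q(s(x)+\beta\delta z).$$
By Lemma 2.3 the zeros of $q$ are positive. Also $q'(0)=\beta\delta D(x)$ and $\int\tilde q^2d\nu_x=D(x)$. Hence
$$\int_{W(x)}q^2\omega\le D(x),\qquad\int_1^2\tilde q^2\le\sqrt n\,D(x).$$
Apply (9) on $[1,2]$ and move the centre of expansion from $1$ to $s(x)$, which costs a factor of at most $2^k$. This gives $\|q\|^2\le C^k\sqrt n\,D(x)$.

Finally, $\tau(x)\ge\min_\theta E_\theta(x_0-X)_+>0$, and $k+d+1\le N$. Thus Lemma 2.2 gives
$$\rho_n(x)\ge\frac{c\,\delta^2D(x)\omega(x)}{n+n^{1/2+o(1)}C^k},$$
with $C$ independent of $\epsilon$. Choose $\epsilon$ so small that $C^k\le n^{1/4}$, and integrate using Lemma 2.4 and (5). Reflection handles the opposite side, and we obtain the following result.

**Theorem 2.1.** *Let $h$ be any positive measurable carrier in (1), and fix $x_0\in(a,b)$. Suppose that $\sigma=1$ on $[x_0,b)$, or that $\sigma=-1$ on $(a,x_0]$. Then there is $c>0$ such that, for all large $n$ and all $u\le\infty$,*
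$$r_n(\sigma,u)\ge c\,\frac{(\ln n)^4}{n}. \tag{11}$$

## 3 Construction of a One-Sided Rule Attaining the Lower Bound

We modify the kernel sequence method in two ways. The index of the kernel depends on $x$, and the kernel is tilted to follow the local slope of $\ln h$.

### 3.1 Construction of the Rule

Let $P_j$ now be orthonormal for $e^{-\lambda t}dt$ on $[0,v]$. For $i=0,1$ define
$$K_i(t)=e^{-\lambda t}\sum_{j\le k}P_j^{(i)}(0)P_j(t)\,I_{[0<t<v]},\qquad Q_i=Q_i(k,\lambda,v)=\sum_{j\le k}P_j^{(i)}(0)^2. \tag{12}$$
For every polynomial $g$ of degree at most $k$,
$$\int K_ig\,dt=g^{(i)}(0),\qquad\int K_i^2e^{\lambda t}dt=Q_i. \tag{13}$$
These are minimum variance boundary kernels; compare Gasser, Müller and Mammitzsch (1985). When $\lambda=0$ and $v=1$ they are the kernels $K_{0k},K_{1k}$ of Gupta and Li.

For finite $v\le u$ put
$$\alpha_n(x)=\frac1n\sum_{j}\frac{K_0(T_j)}{h(X_j)},\qquad\psi_n(x)=\frac{\sigma(x)}n\sum_{j}\frac{K_1(T_j)}{h(X_j)},\qquad\phi_n=\Big(\frac{\psi_n}{\alpha_n}\vee\theta_1\Big)\wedge\theta_2, \tag{14}$$
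with $\phi_n=\theta_1$ when $\alpha_n\le0$. This is a one-sided rule.

Assume that $u\ge L^{-C}$ for some constant $C$. We consider three cases, referred to together as $(*)$. In each, $\ell$ is the order of the range of the data.

* **Case I.** $(a,b)=\mathbb R$ and $h=e^{-V}$, where $V$ is continuously differentiable and $V'(x)\sim c_0\operatorname{sgn}(x)|x|^{p-1}$ as $|x|\to\infty$, with $c_0>0$ and $p>1$. Put $\ell=L^{1/p}$. Either $u=O(\ell/\ln L)$ and $\sigma$ is arbitrary, or $\sigma\equiv1$ and $u\le\infty$ has no upper restriction.
* **Case II.** $(a,b)=(0,\infty)$, $h$ is nondecreasing, and $h(x+1)/h(x)\to1$ as $x\to\infty$. Put $\ell=L$. Here $\sigma\equiv1$ and $u=o(L)$.
* **Case III.** $(a,b)=(0,1)$, and $h$ extends to a positive continuous function on $[0,1]$. Put $\ell=1$. Here $u\le1/2$, and every window lies in $[0,1]$.

Let $\lambda_0(x)=\sigma(x)V'(x)$ in Case I, and $\lambda_0=0$ otherwise. The answer is expressed through
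$$\kappa(k,\lambda,v)=\max_{0\le r\le k}\Big\{\lambda r+\frac{4r(k-r)}v\Big\}. \tag{15}$$
This equals $(k+\lambda v/4)^2/v$ when $v<\infty$ and $|\lambda|v\le4k$, and $k\lambda_+$ otherwise. Define
$$\Lambda=\ln\frac L{u\wedge\ell},\qquad m=\frac L{2\Lambda},\qquad k_n(x)=\frac{\ln_+(n\bar f(x))}{2\Lambda},\qquad I_n(u)=\int_a^b\kappa(k_n(x),\lambda_0(x),u)^3dx. \tag{16}$$
In all three cases $\Lambda\to\infty$ and $\Lambda=O(\ln L)$.

Call the windows *short* in Cases II and III, and in Case I when $u=O(\ell/\ln L)$. For short windows $\Lambda=\ln(L/u)$. We verify in Section 5 that, for large $C_0$ and $\mathcal X=\{x\in(a,b):|x|\le C_0\ell\}$, they also satisfy
$$\begin{gathered}u=o(m),\qquad k_n\le2m,\qquad|\lambda_0|u\le Cm\ \text{ on }\mathcal X,\\ k_n=0\ \text{ off }\mathcal X,\qquad\int_{\mathcal X^c}\bar f\le1/n,\qquad I_n(u)\asymp\ell m^6/u^3.\end{gathered} \tag{17}$$
In addition, for some $\eta_n\to0$,
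$$\Big|\ln\frac{h(x+\sigma t)}{h(x)}+\lambda_0(x)t\Big|\le\eta_n\Big(1+\frac{mt}u\Big),\qquad x\in\mathcal X,\ 0<t<u. \tag{18}$$
The one exception is Case II with $x<\sqrt L$, where we assert only the lower bound on $h(x+t)/h(x)$ contained in (18).

For short windows, set $\phi_n=\theta_1$ off $\mathcal X$. On $\mathcal X$, use (14) with
$$v=u,\qquad k=\lceil k_n(x)+m\Lambda^{-1/2}\rceil,\qquad\lambda=\lambda_0(x)+\theta_0+\eta_nm/u. \tag{19}$$

### 3.2 Rate of Convergence and the Exact Constant

The first lemma bounds the local risk, and the second evaluates $Q_0$ and $Q_1$.

**Lemma 3.1.** *Suppose that $x+\sigma t\in(a,b)$ and $h(x)/h(x+\sigma t)\le\Gamma e^{(\lambda-\theta_0)t}$ for $0<t<v$. For $k\ge1$ and every $G\in\mathcal G$, the rule (14) satisfies*
$$f_G(x)E[\phi_n(x)-\phi_G(x)]^2\le\big(Q_1^{1/2}+3\theta_0Q_0^{1/2}\big)^2\Big\{\frac\Gamma n+C\bar f(x)\mathcal B\Big\}, \tag{20}$$
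*where $\mathcal B=v\,e^{(2\theta_0+|\lambda|)v}\{e\theta_0v/(k+1)\}^{2k+2}$.*

**Lemma 3.2.** *Fix $C$. As $m\to\infty$, uniformly for $1\le k\le Cm$, $0<v<\infty$ and $|\lambda|v\le Cm$,*
$$Q_0=\kappa(k,\lambda,v)+o(m^2/v),\qquad Q_1=\tfrac13\kappa(k,\lambda,v)^3+o(m^6/v^3).$$
*Also $Q_1(k,\lambda,\infty)\ge(k\lambda)^3/3$ for $\lambda>0$.*

With the choice (19), Lemma 3.1 applies with $\Gamma=e^{\eta_n}$. Since $\ln\{(k+1)/u\}\ge\Lambda-O(\ln\Lambda)$,
$$\ln\mathcal B\le-2k\Lambda+O(m\ln\Lambda)\le-\ln(n\bar f(x))-(1-o(1))L\Lambda^{-1/2}.$$
Thus $n\bar f\mathcal B\to0$ uniformly on $\mathcal X$.

We have $\kappa(k,\lambda,v)=(m^2/v)\kappa(k/m,\lambda v/m,1)$, and $\kappa(\cdot,\cdot,1)$ is Lipschitz on bounded sets. Moreover $Q_0=O(m^2/u)=o(m^6/u^3)$. So, uniformly on $\mathcal X$, the right side of (20) equals
$$n^{-1}\big\{\tfrac13\kappa(k_n(x),\lambda_0(x),u)^3+o(m^6/u^3)\big\}.$$
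The complement of $\mathcal X$ contributes $O(1/n)$ to the regret. By (17), the maximum regret is therefore at most $(1+o(1))I_n(u)/(3n)$. Lemma 2.2 yields the reverse inequality.

**Lemma 3.3.** *For short windows, and in Case I with $\sigma\equiv1$ and $u=\infty$,*
$$\int\rho_n(x)\,dx\ge(1-o(1))\,I_n(u)/(3n).$$

By passing to subsequences, it remains only to treat Case I with $\sigma\equiv1$ and $u/u_0\to\infty$, where $u_0=\ell/\ln L$. For all widths in $[u_0,\infty]$ we have $\Lambda\sim(1-1/p)\ln L$. Also
$$I_n(\infty)=\int(k_nV'_+)^3\asymp\ell m^6/u_0^3,\qquad0\le\kappa(k,\lambda,v)-k\lambda_+\le k^2/v.$$
Hence $I_n(u)\sim I_n(\infty)$, and $I_n(Mu_0)\le(1+C/M+o(1))I_n(\infty)$ for fixed $M\ge1$. Now use
$$r_n(1,\infty)\le r_n(1,u)\le r_n(1,Mu_0)$$
and let $M\to\infty$ after $n\to\infty$. This proves our main result.

**Theorem 3.1.** *Suppose that $u\ge(\ln n)^{-C}$ for some constant $C$ and that one of the cases $(*)$ holds. Then*
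$$r_n(\sigma,u)\sim\frac1{3n}\int_a^b\kappa(k_n(x),\lambda_0(x),u)^3\,dx, \tag{21}$$
*and rules of the form (14) attain this value asymptotically.*

If $u\to0$ in Case II or III, Lemma 3.1 also applies with $\lambda=0$ and $\Gamma\to1$. The kernels of Gupta and Li are then asymptotically minimax among one-sided rules, provided their index is chosen as in (19).

Finally, take a Case II carrier with $\sigma\equiv1$ and $u\ge cL$. On $\mathcal X$ use (14) with $v=cL$, $\lambda=\theta_0$ and $k=\lceil C_1L\rceil$. Then $\Gamma=1$, and $\mathcal B\le1/n$ if $C_1$ is large. Lemma 3.2 gives $Q_0=O(L)$ and $Q_1=O(L^3)$. Integrating (20) over $\mathcal X$ gives regret $O(L^4/n)$. Thus Theorem 2.1 cannot be improved in general.

**Theorem 3.2.** *If $h$ is as in Case II and $c\ln n\le u\le\infty$ for some $c>0$, then $r_n(1,u)\asymp(\ln n)^4/n$.*

## 4 Examples

We take the four examples of Gupta and Li in their order. Their width is $u=1/\ln\ln n$, so that $u^3\Lambda^6\sim(\ln\ln n)^3$. Their choices of side satisfy $(*)$.

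**Example 1.** (*Normal $(\theta,1)$ family.*) This is Case I with $p=2$, and $L^{-1}\ln(n\bar f(y\sqrt L))\to1-y^2/2$. If $L^{-C}\le u=o(\sqrt L/\ln L)$, the tilt is negligible. Since $\int_{-1}^1(1-y^2)^6dy=2048/3003$, we obtain for every $\sigma$
$$r_n(\sigma,u)\sim\frac{32\sqrt2}{9009}\cdot\frac{L^{13/2}}{nu^3\ln^6(L/u)}.$$
If $\sigma\equiv1$ and $u\ln L/\sqrt L\to\mu\in(0,\infty]$, then
$$r_n(1,u)\sim\frac{L^5}{3n\ln^3L}\int_{-\sqrt2}^{\sqrt2}\kappa(1-y^2/2,\,y,\,\mu)^3dy.$$
For $\mu=\infty$ the integral is $\int_0^{\sqrt2}y^3(1-y^2/2)^3dy=1/10$. Hence
$$r_n(1,\infty)\sim\frac{(\ln n)^5}{30\,n(\ln\ln n)^3}. \tag{22}$$
Widening the window beyond the order $\sqrt{\ln n}/\ln\ln n$ does not improve the rate.

**Example 2.** (*Gamma family with shape $s\ge1$.*) Here $h(x)\propto x^{s-1}$, which is Case II. For every Case II carrier, $L^{-1}\ln_+(n\bar f(Ly))\to(1-|\theta_2|y)_+$. Therefore, for $L^{-C}\le u=o(L)$,
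$$r_n(1,u)\sim\frac{L^7}{1344\,|\theta_2|\,nu^3\ln^6(L/u)}. \tag{23}$$
At $u=1/\ln\ln n$ this is asymptotic to $(\ln n)^7/\{1344|\theta_2|n(\ln\ln n)^3\}$.

The two sides behave very differently in this family:
$$r_n(1,\infty)\asymp\frac{(\ln n)^4}n,\qquad r_n(-1,\infty)\asymp n^{-s/(s+2)}. \tag{24}$$
The first statement is Theorem 3.2. The second, which describes a life test, is proved in Section 5.

**Example 3.** (*A carrier with infinitely many jumps.*) Let $h(x)=\lceil x\rceil$ for $x>0$. This is again Case II. So (23) holds with the same constant, and $r_n(1,\infty)\asymp(\ln n)^4/n$.

**Example 4.** (*Truncated exponential family.*) Let $h=1$ on $(0,1)$. Here, and throughout Case III with $u\ge L^{-C}$,
$$r_n(\sigma,u)\sim\frac{L^6}{192\,nu^3\ln^6(L/u)}.$$
At $u=1/\ln\ln n$ this is asymptotic to $(\ln n)^6/\{192n(\ln\ln n)^3\}$.

## 5 Proofs

**Proof of Lemma 2.1.** Put $A_\xi(y)=\sum\xi_\vartheta e^{\vartheta y}$, $Z_\xi=\sum\xi_\vartheta/c(\vartheta)$ and $Z=\sum1/c(\vartheta)\le CL$. Then $f_{G_\xi}=A_\xi h/Z_\xi$ and $\phi_{G_\xi}=A_\xi'/A_\xi$. Both $A_\xi/A$ and $Z_\xi/Z$ lie in $[1,1+1/L]$.

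Let $\partial$ denote differentiation in $\xi$ in the direction $w$. By (6), the score of one observation (3) is $I_{W(x)}B/A_\xi-\partial\ln Z_\xi$. Its variance is at most $Z^{-1}\int_{W(x)}B^2h/A$. The density of $\xi$ has Fisher information $4\pi^2L^2|w|^2$ in this direction.

Let $\mathcal S$ be the result of applying $\partial$ to the logarithm of the joint density of $\xi$ and the data. Integration by parts gives $E[(\phi-\phi_{G_\xi}(x))\mathcal S]=E\,\partial\phi_{G_\xi}(x)$. By the Cauchy–Schwarz inequality,
$$E[\phi-\phi_{G_\xi}(x)]^2\ge\frac{[E\,\partial\phi_{G_\xi}(x)]^2}{nZ^{-1}\int_{W(x)}B^2h/A+4\pi^2L^2|w|^2}.$$
Here $\partial\phi_{G_\xi}=(B'-\phi_{G_\xi}B)/A_\xi$. If the minimum in (7) is positive, this has the same sign for all $\xi$. The numerator is then at least that minimum divided by $(1+1/L)^2A(x)^2$. Multiplying by the bound $f_{G_\xi}(x)\ge A(x)h(x)/\{(1+1/L)Z\}$ proves (7). ∎

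**Proof of Lemma 2.2.** Writing $z=U\sin^2\varphi$, define the Fejér polynomial
$$F(z)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^2=\prod_{j=1}^{d-1}\Big(1-\frac z{U\sin^2(j\pi/d)}\Big).$$
It satisfies $F'(0)=-(d^2-1)/(3U)$, and $0\le F(z)\le1\wedge U/(d^2z)$ on $[0,U]$.

The conditions (6) are linear. So there is a nonzero polynomial $r$ of degree at most two such that $B(y)=e^{\vartheta y}(qFr)(z)$ satisfies (6). The exponents of $B$ lie in $\Theta$ by the assumption on $\vartheta$. Since $qF$ has constant sign on each of $z<0$ and $z>U$, the polynomial $r$ changes sign on each. We may therefore take
$$r(z)=(1+z/\tau_-)(1-z/\tau_+),\qquad\tau_->0,\quad\tau_+>U.$$
If $\{t>u\}$ has no mass, we take $r$ of degree one and put $\tau_+=\infty$.

By (6), $\tau_-$ is the mean of $|z|$ under the density proportional to $|qF(1-z/\tau_+)|e^{\vartheta y}h(y)$ on $\{t<0\}$. On that set the polynomial factor increases with $|t|$, and $|z|\ge|t|$. Chebyshev's association inequality gives $\tau_-\ge\tau(x)$.

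Let $g=qFr$. Since $U\le1/\delta$, we have $d^2/U\ge cL/\ln^4L$, while $1/\tau_-\le L/\ln^5L$. Consequently, on $[0,U]$,
$$|g|\le\{1+U/(d^2\tau_-)\}|q|=(1+o(1))|q|.$$
Also $g(0)=q(0)$, and for large $n$,
$$-\frac{g'(0)}{g(0)}=\Big|\frac{q'(0)}{q(0)}\Big|+\frac{d^2-1}{3U}+\frac1{\tau_+}-\frac1{\tau_-}\ge\Big|\frac{q'(0)}{q(0)}\Big|+\Delta.$$
Thus, for every $\theta\in[\theta_1,\theta_2]$,
$$|B'(x)-\theta B(x)|=e^{\vartheta x}|\sigma g'(0)+(\vartheta-\theta)g(0)|\ge e^{\vartheta x}|q'(0)|.$$

Expanding the powers of $z$ gives $|w|\le(1+e^{\delta|x|})^{k+d+1}\|g\|$, where $\delta|x|\le C_0\Delta$. The norm $\|\cdot\|$ is submultiplicative, and each zero of $Fr$ has modulus at least $L^{-C}$. Hence $\|g\|\le L^{C(d+1)}\|q\|=n^{o(1)}\|q\|$. Substitution in (7) proves (8). ∎

**Proof of Lemma 2.3.** Put $p_j=|P_j(s)|>0$, $g_j=-P_j'(s)/P_j(s)\ge0$ and $a_j=\gamma_{j-1}/\gamma_j$. The signs of $P_j(s)$ alternate, so the confluent Christoffel–Darboux formula reads
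$$S_{j-1}=a_jp_jp_{j-1}(g_j-g_{j-1}).$$
Let $I=J+m$. Since $\sum_{J<j\le I}p_jp_{j-1}\le S_I$, two applications of the arithmetic–geometric mean inequality give
$$g_I\ge S_J\sum_{J<j\le I}\frac1{a_jp_jp_{j-1}}\ge m^2(\gamma_I/\gamma_J)^{1/m}\frac{S_J}{S_I}.$$
For $I<j\le I+m$, the same formula gives
$$|P_j'(s)P_{j-1}'(s)|=\frac{S_{j-1}}{a_j(g_{j-1}^{-1}-g_j^{-1})}.$$
The positive differences in the denominators sum to at most $1/g_I$. Applying the mean inequality in the same way,
$$\sum_{j\le I+m}P_j'(s)^2\ge\sum_{I<j\le I+m}|P_j'(s)P_{j-1}'(s)|\ge m^2(\gamma_{I+m}/\gamma_I)^{1/m}S_Ig_I.$$
The two bounds together give (10).

The nonzero polynomial $q=\sum_{j\le k}P_j'(s)P_j$ satisfies $\int qg\,d\nu=g'(s)$ whenever $\deg g\le k$. Suppose that its sign changes inside the convex hull of the support are $\zeta_1,\dots,\zeta_l$, with $l<k$. Then
$$g(z)=\Big\{1+(z-s)\sum_i\frac1{\zeta_i-s}\Big\}\prod_i(\zeta_i-z)$$
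has degree at most $k$ and $g'(s)=0$. But $qg$ has constant sign on the support, a contradiction. ∎

**Proof of Lemma 2.4.** Let $\gamma_j(x)$ be the leading coefficient of $P_{j,x}$. We need three facts.

First, $\gamma_j(x)$ is nondecreasing in $j$, because
$$\gamma_{j-1}/\gamma_j=\int(s-1)P_{j,x}P_{j-1,x}\,d\nu_x(s)\le1.$$

Second, $\gamma_j(x)^{-2}$ is the minimum of $\int g^2d\nu_x$ over monic $g$ of degree $j$. It is a smooth function of the moments, which are absolutely continuous in $x$. Differentiating at the minimizer gives, almost everywhere,
$$2\,\frac d{dx}\ln\gamma_j(x)=P_{j,x}(s(x))^2\omega(x). \tag{25}$$

Third, $\gamma_0(x_1)\ge n^{1/4}/2$ by the choice of $x_1$, and $\gamma_1(x_0)\le CL^{3/2}$. For the latter, restrict $\nu_{x_0}$ to the image of a fixed compact subinterval of $(x_0,b)$. There $s(y)/\delta\to y-x_0$ uniformly, and so $\gamma_1(x_0)^{-2}\ge c\delta^2/L$.

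Let $M$ be a power of two with $\epsilon L/2<M\le\epsilon L$. Let $m$ be the first of $1,2,4,\dots$ for which
$$m^6\{\gamma_{2m}(x_0)/\gamma_m(x_0)\}^{1/m}\ge M^6. \tag{26}$$
By the first fact, $m\le M$. Each smaller power $l$ of two satisfies $\ln\{\gamma_{2l}(x_0)/\gamma_l(x_0)\}<6l\ln(M/l)$, and these bounds sum to at most $12M\ln2<9M$. Therefore
$$H:=\ln\gamma_m(x_0)+m\le10M+O(\ln L)<\ln\gamma_0(x_1).$$

For each $j\le m$, the function $\ln\gamma_j$ starts at or below $H-m$ and reaches $H$ at a unique point $y_j\in(x_0,x_1)$. These points satisfy $y_0\ge\dots\ge y_m$. For $x_0\le x\le y_0$, let $J=J(x)$ be the largest $j\le m$ with $x\le y_j$. Then $\gamma_J(x)\le e^H$ and $\gamma_{J+2m}(x)\ge\gamma_{2m}(x_0)$.

Take $k=3m$. By (10) and (26),
$$D(x)\ge\frac{M^6}{em^2}\sum_{j\le J(x)}P_{j,x}(s(x))^2.$$
Integrating with (25),
$$\int_{x_0}^{x_1}D\omega\ge\frac{M^6}{em^2}\sum_{j\le m}2\{H-\ln\gamma_j(x_0)\}\ge\frac2eM^6.\qquad∎$$

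**Proof of (17) and (18).** In Case I, $\ln\bar f(x)\sim-c_0|x|^p/p$. In Case II, $\ln h(x)=o(x)$ and $\theta_2<0$, so $\ln\bar f(x)\sim\theta_2x$. In all cases $\bar f$ is bounded. This gives the assertions about $k_n$ and $\mathcal X^c$.

The ratio $u/m$ is $O(\ell/L)$ in Case I and equals $2(u/L)\ln(L/u)$ otherwise, so it tends to zero.

In Case I, $(\ell/L)V'(\ell y)\to c_0\operatorname{sgn}(y)|y|^{p-1}$ uniformly on compact sets. Since $u=o(\ell)$ and $L/\ell=O(m/u)$, we get $|\lambda_0|u\le Cm$ on $\mathcal X$. For the same reason, the oscillation of $V'$ over a window is $o(m/u)$, which gives (18).

In Case II, $\ln\{h(x+t)/h(x)\}$ is always nonnegative, and it is at most $o(1)(1+t)$ for $x\ge\sqrt L$. In Case III, for each $\eta>0$ we have $|\ln\{h(x+\sigma t)/h(x)\}|\le\eta+C_\eta t$. Since $m/u\to\infty$, (18) follows in both cases.

Finally, $\kappa(k_n,\lambda_0,u)\le Cm^2/u$ on $\mathcal X$. On $[c\ell/2,c\ell]$ with $c$ small, we have $k_n\ge m/2$ and $|\lambda_0|u\le m$, so that $\kappa\ge m^2/(16u)$. Thus $I_n(u)\asymp\ell m^6/u^3$. ∎

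**Proof of Lemma 3.1.** Let $g(t)=\alpha_G(x+\sigma t)/\alpha_G(x)$. Then $g(0)=1$, $g'(0)=\sigma\phi_G(x)$ and $|g^{(j)}(t)|\le\theta_0^je^{\theta_0t}$. Put $Y_0=\alpha_n(x)/\alpha_G(x)$ and $Y_1=\sigma\psi_n(x)/\alpha_G(x)$. We have $EY_i=\int K_ig$ and
$$\operatorname{Var}Y_i\le\frac1{nf_G(x)}\int_0^vK_i(t)^2g(t)\frac{h(x)}{h(x+\sigma t)}dt\le\frac{\Gamma Q_i}{nf_G(x)}.$$
On $[0,v]$, the remainder of the Taylor polynomial of $g$ of degree $k$ is at most $e^{\theta_0v}\{e\theta_0v/(k+1)\}^{k+1}$. By (13) and the Cauchy–Schwarz inequality, $[EY_i-g^{(i)}(0)]^2\le Q_i\mathcal B$.

If $Y_0>0$, clipping gives $Y_0|\phi_n-\phi_G|\le|\sigma Y_1-\phi_GY_0|$. Since $|\phi_n-\phi_G|\le\Delta\le2\theta_0$,
$$|\phi_n-\phi_G|\le|\sigma Y_1-\phi_GY_0|+\Delta|1-Y_0|\le|Y_1-g'(0)|+3\theta_0|Y_0-1|.$$
This holds trivially when $Y_0\le0$. Minkowski's inequality now gives (20). ∎

**Proof of Lemma 3.2.** For $v=\infty$, the Laguerre polynomials give $Q_1=\lambda^3\sum_{j\le k}j^2$. For finite $v$, we have $Q_i(k,\lambda,v)=v^{-2i-1}Q_i(k,\lambda v,1)$, so we take $v=1$.

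Let $b_j=\int_0^1tP_j^2e^{-\lambda t}dt\in(0,1)$. Integrating the derivatives of $tP_j^2e^{-\lambda t}$ and $P_j^2e^{-\lambda t}$ gives
$$e^{-\lambda}P_j(1)^2=2j+1-\lambda b_j,\qquad P_j(0)^2=2j+1+\lambda(1-b_j). \tag{27}$$
Both quantities are $O(m)$. For $i<j$, integration by parts gives
$$\int_0^1P_j'P_ie^{-\lambda t}dt=e^{-\lambda}P_j(1)P_i(1)-P_j(0)P_i(0).$$
(Chen and Wu (2026) use this expansion of $P_j'$ on the whole line, where there are no boundary terms.) With $S_j=\sum_{i\le j}P_i(0)^2$ and $S_{-1}=0$, it follows that
$$P_j'(0)=-P_j(0)S_{j-1}+e^{-\lambda}P_j(1)\sum_{i<j}P_i(0)P_i(1).$$
By the Christoffel–Darboux formula, the last sum is $a_j\{P_j(1)P_{j-1}(0)-P_j(0)P_{j-1}(1)\}$ with $0<a_j\le1$. By (27), the second term is therefore $O(m^{3/2})$. Squaring and summing,
$$Q_1=\sum_{j\le k}(S_j-S_{j-1})S_{j-1}^2+O(m^5)=\tfrac13Q_0^3+O(m^5).$$

It remains to evaluate $Q_0=(k+1)^2+\lambda\sum_{j\le k}(1-b_j)$. If $k\le\epsilon m$, both $Q_0$ and $\kappa$ are $O(\epsilon m^2)$. We may thus suppose that $k\to\infty$ and that $\beta=\lambda/(4k)$ is bounded.

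We use the following known result. For fixed $\beta$, the probability measures $(k+1)^{-1}\sum_{j\le k}P_j(t)^2e^{-4\beta kt}dt$ converge weakly to the probability measure $\mu$ on $[0,1]$ that minimizes
$$\iint\ln|s-t|^{-1}d\mu(s)\,d\mu(t)+4\beta\int t\,d\mu(t).$$
This is Theorem B of Berman, Boucksom and Witt Nyström (2011), applied to Lebesgue measure on an interval, which has the Bernstein–Markov property.

The minimizer is classical; see Saff and Totik (1997). For $|\beta|\le1$ its density is $\{1+\beta(1-2t)\}/\{\pi\sqrt{t(1-t)}\}$. Indeed, this density makes $-2\int\ln|s-t|\,d\mu(t)+4\beta s$ constant on $[0,1]$. For $\beta>1$ the minimizer is the Marchenko–Pastur law obtained by contracting the case $\beta=1$ to $[0,1/\beta]$. The case $\beta<-1$ follows by reflection.

The three means are $1/2-\beta/4$, $1/(4\beta)$ and $1+1/(4\beta)$. Hence $Q_0/k^2$ tends to $(1+\beta)^2$, $4\beta$ and $0$ respectively, which is $\kappa(1,4\beta,1)$. Finally,
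$$Q_0=\sup_{\deg g\le k}\ g(0)^2\Big/\int_0^1g^2e^{-\lambda t}dt$$
increases with $\lambda$. Since the limit is continuous in $\beta$, the convergence is uniform for bounded $\beta$. ∎

**Proof of Lemma 3.3.** First let the windows be short, and fix a small $\epsilon>0$. Consider the points $x\in\mathcal X$ with $k_n(x)\ge2\epsilon m$. Require also $x\ge\sqrt L$ in Case II, and $\epsilon\le x\le1-\epsilon$ in Case III. By (17), the omitted points contribute $O(\epsilon)I_n(u)$ to $I_n(u)$.

In Cases II and III, $\tau(x)$ is bounded away from zero at the retained points. In Case I, $f(y|\theta)\asymp f(x|\theta)$ for $|y-x|\le\ell/L$. Given $\sigma(X-x)<0$, the event $|X-x|\ge\ell/(2L)$ therefore has probability bounded below. So $\tau(x)\ge c\ell/L$. The condition on $\tau$ in Lemma 2.2 thus holds in every case.

Let $k=\lfloor k_n(x)-\epsilon m\rfloor$, so that $k+d=o(L)$. Choose $\vartheta$ as in Lemma 2.2, within $(k+d+1)\delta$ of $\theta_2$ if $x\ge0$ and of $\theta_1$ if $x<0$. Since $A(x)h(x)\le(N+1)\bar f(x)$ and $\delta|x|\le C$,
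$$\omega(x)\ge n^{-o(1)}\bar f(x). \tag{28}$$

The logarithmic derivative of $e^{2\vartheta y}/A(y)$ is at most $3\theta_0$ in modulus. On the window, $|dy|=e^{\delta t}dz$ and $t=(1+o(1))z$. Together with (17) and (18), this gives
$$\omega(y)\,|dy|\le(1+o(1))\,\omega(x)e^{-\lambda'z}dz \tag{29}$$
for some $\lambda'=\lambda_0(x)-o(m/u)$, uniformly in $x$.

Take $q=\sum_{j\le k}P_j'(0)P_j$ for the weight $e^{-\lambda'z}$ on $[0,U]$. Its zeros lie in $(0,U)$ by Lemma 2.3, and
$$q'(0)=\int_0^Uq^2e^{-\lambda'z}dz=Q_1(k,\lambda',U).$$
We have $U\sim u$, $\delta U\le1$ and $\ln\{1/(\delta U)\}=\Lambda+O(1)$. So (9) gives
$$\|q\|^2\le(\delta U)^{-2k}C^kU^{-1}e^{|\lambda'|U}Q_1=e^{2k\Lambda+o(L)}Q_1\le n^{1-\epsilon+o(1)}\bar f(x)Q_1. \tag{30}$$
By (28)–(30), the denominator of (8) is at most $(1+o(1))n\omega(x)Q_1$. Lemma 3.2 then yields
$$n\rho_n(x)\ge(1-o(1))Q_1\ge\tfrac13\kappa(k_n(x),\lambda_0(x),u)^3-C\epsilon m^6/u^3.$$
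Integrate, and let $\epsilon\to0$ after $n\to\infty$.

Now take Case I with $\sigma\equiv1$ and $u=\infty$. Retain the points $x\in\mathcal X$ with $x\ge\epsilon\ell$ and $k_n(x)\ge2\epsilon m$. The others contribute $O(\epsilon)I_n(\infty)$. Choose $k$ and $\vartheta$ as before. The bounds on $\tau(x)$ and $\omega(x)$ are unchanged.

For all $y\ge x$ we have $V'(y)\ge(1-o(1))V'(x)$, and $V'(x)\to\infty$ uniformly. Since $t\ge z$, (29) holds on the whole window with $\lambda'=(1-o(1))V'(x)$. Take $q$ for the weight $e^{-\lambda'z}$ on $[0,\infty)$, and apply (9) on $[0,u_0]$. As $\lambda'u_0=O(m)$ and $\ln\{1/(\delta u_0)\}\sim\Lambda$, (30) holds with $u_0$ in place of $U$. Therefore
$$n\rho_n(x)\ge(1-o(1))Q_1(k,\lambda',\infty)\ge(1-o(1))\{kV'(x)\}^3/3.$$
Integration completes the proof as before. ∎

**Proof of the second part of (24).** Let $x_n=n^{-1/(s+2)}$, and normalize $h$ so that $c(\theta)=|\theta|^s$. Let $G_1$ be uniform on $\{\theta_1,\theta_2\}$. Let $G_2$ be the point mass with $\alpha_{G_2}(0)=\alpha_{G_1}(0)$. By the strict Lyapunov inequality, $\phi_{G_1}(0)\ne\phi_{G_2}(0)$.

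Since $\alpha_{G_1}(y)-\alpha_{G_2}(y)=O(y)$, the two laws of $X\wedge x$ have $\chi^2$-divergence $O(x^{s+2})$. For $x\le x_n$, the divergence of their $n$-fold products is bounded. By Le Cam's two-point inequality, the two mean squared errors at $x$ then sum to at least $c$. Integrating against $f_{G_1}\wedge f_{G_2}\ge cx^{s-1}$ gives $r_n(-1,\infty)\ge cx_n^s$.

For the upper bound, use (14) on $[x_n,C_0L]$ with $\lambda=0$, $k=\lceil s\rceil$ and $v=(x\wedge\sqrt{x_n})/2$. Lemma 3.1 applies with $\Gamma=2^{s-1}e^{\theta_0}$ and bounds the integrand of (2) by $C\{n^{-1}v^{-3}+\bar f(x)v^{2k}\}$. Its integral is at most
$$C\{n^{-1}x_n^{-2}+n^{-1}Lx_n^{-3/2}+x_n^k\}=O(x_n^s).$$
The remaining values of $x$ have probability $O(x_n^s)$, and there we set $\phi_n=\theta_1$. ∎

## 6 Summary and Discussion

We have determined the minimax regret of one-sided rules in the cases $(*)$. The formula explains the exponents of Gupta and Li (2001). Estimating a derivative at the end of a window costs the sixth power of the degree, and the degree is of order $\ln n/\ln\ln n$ for their windows. This cost is paid over the whole range of the data. That range has order $1$, $\sqrt{\ln n}$ and $\ln n$ in the truncated exponential, normal and gamma families, which gives the exponents $6$, $13/2$ and $7$.

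Legendre expansions of growing degree are familiar in the estimation of analytic functions; see Ibragimov (2001). For $\lambda=0$, the relation $Q_1\sim Q_0^3/3$ can be read from the explicit kernel norms of Gupta and Li. The main additions here are the lower bounds for all rules with the information (3), the exact constants, and the inequality (10), which needs no regularity of the carrier.

Our lower bounds concern one-sided rules only. For normal means, comparison of (22) with Polyanskiy and Wu (2021) and Chen and Wu (2026) shows that withholding the smaller observations multiplies the minimax regret by a factor of order $(\ln n)^3/\ln\ln n$.

Two questions are left open. We have not found the constant in Theorem 3.2. Also, Theorem 2.1 requires the rule to look outward in at least one tail, and we do not know whether (11) holds for every carrier when $\sigma$ is arbitrary.

## References

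[1] Berman, R., Boucksom, S. and Witt Nyström, D. (2011). Fekete points and convergence towards equilibrium measures on complex manifolds. *Acta Math.* **207**, 1–27.

[2] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[3] Gasser, T., Müller, H.-G. and Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. B* **47**, 238–252.

[4] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[5] Gupta, S. S. and Li, J. (2001). Empirical Bayes estimation with kernel sequence method. Technical Report 01-11, Department of Statistics, Purdue University.

[6] Ibragimov, I. (2001). Estimation of analytic functions. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. **36**, 359–383.

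[7] Li, J., Gupta, S. S. and Liese, F. (2005). Convergence rates of empirical Bayes estimation in exponential family. *J. Statist. Plann. Inference* **131**, 101–115.

[8] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[9] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.

[10] Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.

[11] Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.* **7**, 890–902.

[12] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.
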